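\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Short Proofs of Semidefinite Representability\\ for Some Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helton and Nie proved that a convex set defined by sparse sos-concave
polynomials is represented exactly by small moment matrices.
We derive this from Taylor's formula and the sign of one coefficient,
with no duality, no sum of squares decomposition of a Lagrangian,
and no assumption on the interior of the set.
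Taylor's formula also gives an elementary proof of their theorem on
positively curved boundaries. That proof needs no Positivstellensatz
and produces matrix inequalities of size at most two.
\end{abstract}

\section{Introduction}

Moment relaxations enclose a semialgebraic set in a convex set over which
one can optimize by semidefinite programming (SDP). We are concerned with
cases in which the two sets coincide. Throughout,
\begin{equation}\label{eq:S}
S=\{x\in\re^n:\ g_1(x)\ge 0,\dots,g_m(x)\ge 0\},
\end{equation}
where the $g_k$ are real polynomials.

A \emph{linear matrix inequality} (LMI) requires a symmetric matrix,
depending affinely on the variables, to be positive semidefinite.
A convex set of the form \eqref{eq:S} need not be the solution set of an
LMI \cite{HV}, so one allows auxiliary variables. A subset of $\re^n$ is
\emph{SDP representable} if it has the form
\[
\Big\{x:\ \exists\, w,\quad A+\sum_i x_iB_i+\sum_j w_jC_j\succeq 0\Big\}
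\]
with symmetric matrices $A,B_i,C_j$. Finitely many LMIs, including linear
inequalities and equations, can be combined as the diagonal blocks of a
single one. Nemirovski \cite{Nem} asked which convex sets are SDP
representable. Scheiderer \cite{Sch18} showed that being convex and
semialgebraic is not enough, so sufficient conditions remain of interest.
We take up the following question.

\medskip
\noindent{\bf Question:} {\it How little is needed to prove the
sufficient conditions of Helton and Nie?}
\medskip

A polynomial $f$ is \emph{sos-convex} if $\nabla^2f=W^TW$ for a possibly
rectangular matrix polynomial $W$. In that case $-f$ is \emph{sos-concave}.
The first of the conditions is this one.

\begin{theorem}[Helton and Nie \cite{HN1}]\label{thm:dense}
A set \eqref{eq:S} whose defining polynomials are all sos-concave is SDP
representable.
\end{theorem}

The main theorem of \cite{HN08}, Theorem~3.2 there and here, refines this.
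The representation needs only one moment matrix for each group of coupled
variables, indexed by the lattice points in half of a Newton polytope.
The proof in \cite{HN08} separates a point from $S$, takes Lagrange
multipliers, and quotes \cite{HN1} to write the Lagrangian as a sum of
squares (SOS). It then splits this sum, prunes it with Reznick's theorem
\cite{Rez}, and applies weak duality.

For full moment matrices there is a shorter route, through Lasserre's
Jensen inequality \cite[Theorem~2.6]{Las2}. It has also been applied to
groups of variables; see \cite{NQTZ}. Its proof uses a lemma of \cite{HN1}
to turn an integral of squares into a finite SOS, and to reach the pruned
matrices one would add Reznick's theorem. We keep Lasserre's idea of
expanding about the first moments, and we apply Reznick's vertex argument
directly to the integral. One coefficient computation then replaces both
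auxiliary results, and no finite SOS decomposition of the remainder is formed.

The paper \cite{HN08} also states a second condition, positive curvature
of the boundary, with a reference to \cite{HN2} for the proof.
Here the simplification is larger. The proofs in \cite{HN1,HN2} and
\cite{KS} rest on a matrix Positivstellensatz with degree bounds.
Scheiderer's proof for smooth boundaries \cite{Sch25} rests on a criterion
involving tensor products of real closed fields. We use an explicit family
of $2\times2$ LMIs and a one-line identity.

Section~\ref{sec:gen} sets up the moment construction.
Section~\ref{sec:sparse} proves the main theorem, and with it
Theorem~\ref{thm:dense}. Section~\ref{sec:curv} treats positive curvature;
it is not needed for the main theorem. None of the cited results is assumed
in any proof.

\section{General SDP representation}\label{sec:gen}

We write $X=(X_1,\dots,X_n)$ for indeterminates and $x$ for a point of
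$\re^n$. The set of exponents occurring in a polynomial $f$ is $\supp f$,
and $e_1,\dots,e_n$ are the unit vectors. Given $x$ and real numbers
$y=(y_\alpha)_{|\alpha|\ge2}$, let $\Lambda=\Lambda_{x,y}$ be the linear
functional on $\re[X]$ with
\[
\Lambda(1)=1,\qquad \Lambda(X_j)=x_j,\qquad
\Lambda(X^\alpha)=y_\alpha\quad(|\alpha|\ge2).
\]
It acts entrywise on matrices. Each system of constraints below involves
only finitely many $y_\alpha$, and the others may be set to zero.
For the choice $y_\alpha=x^\alpha$, the functional $\Lambda$ is evaluation
at $x$.

The \emph{moment matrix} of a finite set $F\subset\N^n$ is
\[
M_F(x,y)=\big(\Lambda(X^{\alpha+\beta})\big)_{\alpha,\beta\in F}.
\]
It is affine in $(x,y)$, and
\begin{equation}\label{eq:psd}
M_F(x,y)\succeq0\quad\Longleftrightarrow\quad
\Lambda(q^2)\ge0\ \text{ for every polynomial $q$ with }\supp q\subseteq F.
\end{equation}
Choose $d\ge1$ with $\deg g_k\le 2d$ for all $k$, and write $M_d$ for the
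moment matrix of $\{\alpha:|\alpha|\le d\}$. The relaxation of Lasserre
\cite{Las1} and Parrilo \cite{Par} is
\[
R=\{x:\ \exists\, y,\quad \Lambda(g_k)\ge0\ \ (1\le k\le m),\quad
M_d(x,y)\succeq0\}.
\]
Evaluation at $x$ shows that $S\subseteq R$.

To prove inclusions in the other direction, we compare $\Lambda(f)$ with
$f(x)$. Put $Z=X-x$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
f(X)-f(x)-\nabla f(x)^TZ=\int_0^1(1-t)\,Z^T\nabla^2f(x+tZ)\,Z\,dt .
\end{equation}
Since $\Lambda(Z)=0$, applying $\Lambda$ to the left side gives
$\Lambda(f)-f(x)$. The integrand is a polynomial in $t$ and $X$, so
$\Lambda$ commutes with the integral.

\section{Sparse SDP representation}\label{sec:sparse}

Let $I_1,\dots,I_K$ be a partition of $\{1,\dots,n\}$. The structural
assumption of \cite{HN08} is that, for all $a,b,\lambda$, the Lagrangian
$a^TX-b-\sum_k\lambda_kg_k$ is a sum of polynomials in the separate groups
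of variables $X_{I_i}$. Equivalently,
\begin{equation}\label{eq:split}
g_k(X)=g_{k1}(X_{I_1})+\dots+g_{kK}(X_{I_K}),\qquad 1\le k\le m.
\end{equation}
This always holds with $K=1$. Define
\[
P_i=\conv\Big(\{0\}\cup\{e_j:j\in I_i\}\cup\bigcup_{k=1}^m\supp g_{ki}\Big),
\qquad F_i=\{\alpha\in\N^n:\ 2\alpha\in P_i\}.
\]
Thus $P_i$ is the Newton polytope of the $i$th part of the Lagrangian,
with $a,b,\lambda$ regarded as free parameters. The sparse relaxation of
\cite{HN08} is
\[
L=\{x:\ \exists\, y,\quad \Lambda(g_k)\ge0\ \ (1\le k\le m),\quad
M_{F_i}(x,y)\succeq0\ \ (1\le i\le K)\}.
\]

\begin{lemma}\label{lem:jensen}
Let $f$ be sos-convex, and let $P$ be a polytope containing
$0,e_1,\dots,e_n$ and $\supp f$. Put $F=\{\alpha\in\N^n:2\alpha\in P\}$.
If $M_F(x,y)\succeq0$, then $f(x)\le\Lambda(f)$.
\end{lemma}

\begin{proof}
Write $\nabla^2f=W^TW$ and expand in powers of $X$:
\[
q(t,X):=W(x+tZ)\,Z=\sum_{\alpha\in A}q_\alpha(t)X^\alpha ,
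\]
where the $q_\alpha$ are nonzero vector polynomials in $t$. The right side
of \eqref{eq:taylor} is $\int_0^1(1-t)\|q(t,X)\|^2dt$, and the left side
has support in $P$.

A vertex $\alpha$ of $\conv A$ is not the midpoint of two distinct points
of $A$. So the coefficient of $X^{2\alpha}$ on the right side is
\[
\int_0^1(1-t)\|q_\alpha(t)\|^2dt>0,
\]
and therefore $2\alpha\in P$. As $P$ is convex, it follows that
$A\subseteq F$. Now \eqref{eq:psd} applies to each entry of $q(t,\cdot)$,
and
\[
\Lambda(f)-f(x)=\int_0^1(1-t)\,\Lambda\big(\|q(t,X)\|^2\big)\,dt\ge0.
\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{HN08}}]\label{thm:main}
If the polynomials $g_k$ are sos-concave and satisfy \eqref{eq:split},
then $S=L$.
\end{theorem}

\begin{proof}
Evaluation at $x$ shows that $S\subseteq L$. Conversely, let $x\in L$,
with auxiliary variables $y$. Up to a constant, $g_{ki}$ is the restriction
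of $g_k$ to a coordinate subspace, so it is sos-concave. Apply
Lemma~\ref{lem:jensen} to $-g_{ki}$ and $P_i$, in the variables $X_{I_i}$.
Summing over $i$ gives
\[
g_k(x)=\sum_{i=1}^K g_{ki}(x_{I_i})\ \ge\ \sum_{i=1}^K\Lambda(g_{ki})
=\Lambda(g_k)\ \ge\ 0
\]
for every $k$. Hence $x\in S$.
\end{proof}

Taking $K=1$ proves Theorem~\ref{thm:dense}. In that case $M_{F_1}$ is a
principal submatrix of $M_d$, so we also get $S\subseteq R\subseteq L=S$.
The argument in \cite{HN08} assumes that $S$ has interior points, in order
to obtain multipliers. No such assumption was made here.

\begin{example}
Let $S\subset\re^3$ be defined by
$g=1-X_1^4-X_1^2-X_1X_2-X_2^2-X_3^4$. The matrix $-\nabla^2g$ is
$\operatorname{diag}(12X_1^2,0,12X_3^2)$ plus a constant positive
semidefinite matrix, so $g$ is sos-concave. For $I_1=\{1,2\}$ and
$I_2=\{3\}$, the monomials given by $F_1$ are $1,X_1,X_2,X_1^2$, and those
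given by $F_2$ are $1,X_3,X_3^2$. Write $y_{ij}=\Lambda(X_1^iX_2^j)$ and
$w_j=\Lambda(X_3^j)$. Then $S$ is represented by
$y_{40}+y_{20}+y_{11}+y_{02}+w_4\le1$ together with
\[
\begin{bmatrix}
1&x_1&x_2&y_{20}\\
x_1&y_{20}&y_{11}&y_{30}\\
x_2&y_{11}&y_{02}&y_{21}\\
y_{20}&y_{30}&y_{21}&y_{40}
\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}
1&x_3&w_2\\ x_3&w_2&w_3\\ w_2&w_3&w_4
\end{bmatrix}\succeq0 .
\]
The full moment matrix $M_2$ would have size $10$.
\end{example}

\section{Positive curvature condition}\label{sec:curv}

A polynomial $g$ is \emph{strictly quasi-concave} at $p$ if
\begin{equation}\label{eq:qc}
v^T\nabla^2g(p)\,v<0\quad\text{whenever } v\ne0
\text{ and }\nabla g(p)^Tv=0 .
\end{equation}
The boundary $\partial S$ is \emph{positively curved} if the polynomials in
\eqref{eq:S} can be chosen so that $g_k$ has nonzero gradient and satisfies
\eqref{eq:qc} at each of its zeros on $\partial S$.

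We first work near a point at which a Hessian is positive definite.
On a small enough box, the quadratic term of the Taylor remainder dominates
all the other terms. We impose LMIs which force this domination to persist
after $\Lambda$ is applied. Squares of sums and differences of coordinates
play a similar role in \cite[Lemma~3.12]{Sch25}. For Jensen inequalities on
a domain that start from an SOS certificate, see \cite{Nie,DL}.

\begin{lemma}\label{lem:local}
Let $f$ be a polynomial with $\nabla^2f(p)\succ0$. Then $p$ has arbitrarily
small polytope neighborhoods $B$ such that $\{x\in B:f(x)\le0\}$ has an SDP
representation with blocks of size at most two.
\end{lemma}

\begin{proof}
After an affine change of coordinates, $p=0$ and $\nabla^2f(0)=2I$.
The right side of \eqref{eq:taylor} is then $\|Z\|^2+Z^TE(X,x)Z$, where
\[
E(X,x)=\int_0^1(1-t)\nabla^2f\big(x+t(X-x)\big)\,dt-I
\]
is a matrix polynomial in $(X,x)$ of degree at most $\deg f-2$, with no
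constant term. Replacing $f(X)$ by $\delta^{-2}f(\delta X)$ replaces $E$ by
$E(\delta X,\delta x)$. Rescaling by any sufficiently small $\delta>0$, we
may therefore assume that the absolute values of all coefficients of all
entries of $E$ add up to at most $1$. In these coordinates take
$B=[-1,1]^n$.

Consider the constraints $x\in B$, $\Lambda(f)\le0$ and
\begin{equation}\label{eq:two}
\Lambda\left((1\pm X^\gamma)
\begin{bmatrix}1&\ell\\ \ell&\ell^2\end{bmatrix}\right)\succeq0,
\qquad |\gamma|\le\deg f-2,\quad \ell=X_i\pm X_j,\quad 1\le i,j\le n,
\end{equation}
with the two signs chosen independently. If $x\in B$ and $f(x)\le0$, then
evaluation at $x$ satisfies them.

Conversely, suppose they hold. Testing \eqref{eq:two} on the vector
$(-\ell(x),1)$ gives $\Lambda\big((1\pm X^\gamma)(Z_i\pm Z_j)^2\big)\ge0$.
Apply $\Lambda$ to the identity
\[
(1+h)(Z_i+Z_j)^2+(1-h)(Z_i-Z_j)^2=2Z_i^2+2Z_j^2+4hZ_iZ_j
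\]
with $h=X^\gamma$ and with $h=-X^\gamma$. We obtain
\[
|\Lambda(X^\gamma Z_iZ_j)|\le\tfrac12\Lambda(Z_i^2+Z_j^2).
\]
The case $i=j$ shows that each $\Lambda(Z_i^2)$ is nonnegative, so the
right side is at most $V:=\Lambda(\|Z\|^2)$. Now $Z^TEZ$ is a sum of terms
$c\,x^\beta X^\gamma Z_iZ_j$ with $\sum|c|\le1$ and $|x^\beta|\le1$. Hence
\[
\Lambda(f)-f(x)=V+\Lambda(Z^TEZ)\ge V-V=0,
\]
and $f(x)\le\Lambda(f)\le0$.
\end{proof}

The next theorem contains Theorem~4.1 of \cite{HN08} and its more general
source, Theorem~3.3 of \cite{HN2}. The passage from local to global
representations is that of \cite[Theorem~2.2 and Proposition~3.2]{HN2};
we include the argument.

\begin{theorem}\label{thm:curv}
Let $S$ in \eqref{eq:S} be compact and convex. Suppose that whenever
$p\in\partial S$ and $g_k(p)=0$, the polynomial $g_k$ is either sos-concave
or strictly quasi-concave at $p$. Then $S$ is SDP representable.
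If the second alternative always holds, in particular if $\partial S$ is
positively curved, blocks of size at most two suffice.
\end{theorem}

\begin{proof}
We may assume $S\ne\emptyset$. We claim that every $p\in S$ has a polytope
neighborhood $B$ for which $S\cap B$ is SDP representable. For an interior
point, take a box inside $S$. For $p\in\partial S$ it suffices, by
intersecting, to prove the claim for each set $\{g\ge0\}$ with $g=g_k$.
If $g(p)>0$, take a box on which $g>0$. If $g(p)=0$ and \eqref{eq:qc}
fails, then $g$ is sos-concave and Theorem~\ref{thm:dense} applies.

In the remaining case $g(p)=0$ and \eqref{eq:qc} holds. Put $f=cg^2-g$,
so that
\[
\nabla^2f(p)=2c\,\nabla g(p)\nabla g(p)^T-\nabla^2g(p).
\]
This matrix is positive definite for large $c>0$, because
$(\nabla g(p)^Tv)^2$ is bounded away from zero on the compact set of unit
vectors $v$ with $v^T\nabla^2g(p)v\ge0$. Near $p$ we have $cg<1$, so there
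$g\ge0$ is equivalent to $f\le0$. Lemma~\ref{lem:local} now proves the claim.

By compactness, $S$ is a finite union of nonempty bounded sets
\[
S_\nu=\{x:\ \exists\, w,\quad A_\nu+C_\nu(x,w)\succeq0\},
\]
where each $C_\nu$ is linear. Consider the SDP representable set
\[
T=\Big\{\sum_\nu x^{(\nu)}:\ \exists\,\lambda_\nu\ge0,\ w^{(\nu)},\quad
\sum_\nu\lambda_\nu=1,\quad
\lambda_\nu A_\nu+C_\nu(x^{(\nu)},w^{(\nu)})\succeq0\ \text{ for all }\nu\Big\}.
\]
Taking one $\lambda_\nu$ equal to $1$, and all variables with other indices
equal to $0$, shows that $S\subseteq T$. Conversely, take a point of $T$.
If $\lambda_\nu>0$, then $x^{(\nu)}\in\lambda_\nu S_\nu$. If
$\lambda_\nu=0$, then $S_\nu+x^{(\nu)}\subseteq S_\nu$, which forces
$x^{(\nu)}=0$ because $S_\nu$ is nonempty and bounded. Thus
$T\subseteq\conv S=S$.

Blocks of size greater than two can enter only through
Theorem~\ref{thm:dense}, which was used only where \eqref{eq:qc} fails.
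\end{proof}

\begin{example}
The polynomial $f=X^2-X^4/6$ in one variable is convex on $[-1,1]$ but not
on $\re$, so Lemma~\ref{lem:jensen} does not apply to it. Here
$E=-(X^2+2xX+3x^2)/6$, and the absolute values of its coefficients already
add up to $1$. The estimate in the proof of Lemma~\ref{lem:local} needs only
the weights $1\pm X$ and $1-X^2$. It shows that
$\{(x,s):|x|\le1,\ s\ge f(x)\}$ is represented by
\[
s\ge y_2-\frac{y_4}{6},\qquad
\begin{bmatrix}1\pm x&x\pm y_2\\ x\pm y_2&y_2\pm y_3\end{bmatrix}\succeq0,
\qquad
\begin{bmatrix}1-y_2&x-y_3\\ x-y_3&y_2-y_4\end{bmatrix}\succeq0,
\]
where the first matrix is taken once with all signs $+$ and once with all
signs $-$.
\end{example}

\section{Concluding remarks}

Both theorems come from showing that $\Lambda$ is nonnegative on the Taylor
remainder \eqref{eq:taylor}. For sos-convex polynomials, the remainder is an
integral of squares whose supports are controlled by their vertices. Near a
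point with positive definite Hessian, the remainder is dominated by its
quadratic term.

The bound on the block size in Theorem~\ref{thm:curv} says that a compact
convex set \eqref{eq:S} with positively curved boundary is second-order cone
representable. Scheiderer \cite[Theorem~1.2]{Sch25} proved this for
Nash-smooth boundaries of positive curvature. Our statement allows corners,
while his allows local inequalities that are Nash functions and not
polynomials. As in \cite{HN2}, the number of pieces $S_\nu$ comes from
compactness, and we give no bound for it. We also do not recover the
stronger conclusion of \cite{KS} that, under an Archimedean hypothesis, a
single Lasserre relaxation of the original inequalities is exact.

\end{document}
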